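# A SHARP BERRY–ESSEEN BOUND AND DIMENSION THRESHOLD FOR THE MARGINAL CRAMÉR–VON MISES TWO-SAMPLE TEST

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qiu, Xu and Zhu (2021) compare the marginal distributions of two $p$-dimensional samples by summing $p$ Cramér–von Mises statistics. Their null limit theorem requires balanced samples and three conditions on the dependence among coordinates. We study their statistic, and a version that needs no auxiliary sample, under arbitrary and possibly different dependence in the two samples. Let $m$ be the smaller sample size. For continuous marginals, the error of the null normal approximation is at most an absolute constant times $\lambda_1/\tau+\sqrt p/m$, where $\lambda_1$ and $\tau$ are the operator and Hilbert–Schmidt norms of a covariance operator. For pairwise independent coordinates, with $m$ and $p$ large and $p$ at most a small multiple of $m^2$, the worst-case error has exact order $p^{-1/2}+\sqrt p/m$. Again for continuous marginals, a randomization test is asymptotically exact at all levels, uniformly over all dependence structures, if and only if $p=o(m^2)$. A correction involving one unevaluated absolute constant makes this test valid in finite samples and in every dimension.

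**Key words and phrases:** Berry–Esseen bound, copula, Cramér–von Mises test, high dimension, randomization test, U-statistics.

## 1. Introduction

A basic question about two high-dimensional populations is whether any variable is distributed differently in them. Let $\mathbf x_1,\dots,\mathbf x_m$ and $\mathbf y_1,\dots,\mathbf y_n$ be independent random samples from distributions $F$ and $G$ on $\mathbb R^p$, with marginals $F_k$ and $G_k$. We label the samples so that $m\le n$, assume $m\ge4$, and consider

$$H_0: F_k=G_k\ \text{ for all }k\quad\text{versus}\quad H_1: F_k\ne G_k\ \text{ for some }k. \tag{1.1}$$

The null hypothesis leaves both copulas free. The pooled observations therefore need not be exchangeable, and a permutation test need not be exact.

Several procedures address marginal hypotheses of this kind. Cousido-Rocha, de Uña-Álvarez and Hart (2019) aggregate characteristic function distances over weakly dependent coordinates. Zhao and Feng (2026) aggregate rank statistics for change points under a weakly dependent Gaussian copula. Qiu, Xu and Zhu (2021), hereafter QXZ, use an unbiased estimate of

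$$Q=\sum_{k=1}^p\int(F_k-G_k)^2\,dH_k,\qquad H=(mF+nG)/N,\quad N=m+n.$$

Their Theorem 1 gives a normal null limit, without a rate, under a balance condition (C1), a spectral condition (C3), and two moment-ratio conditions (C2) and (C4). The last three restrict the unknown copulas. Their estimate also uses a third sample drawn from $H$.

Much is known about general quadratic statistics. Normal limits go back to de Jong (1987) and, for mean testing, Chen and Qin (2010). Döbler (2024) and Gao and Shao (2023) give error bounds in terms of fourth moments. Huang et al. (2023), Huang, Austern and Orbanz (2024) and Cai and Hu (2026) give Gaussian chaos approximations. The closest calibration result is that of Wang and Xu (2022), whose randomization test for means allows arbitrary covariances and sample sizes under a fourth-moment condition on all quadratic forms. Applied to (1.1), these results leave moment ratios that depend on the copulas. They also do not cover the third-order term created by estimating $H$. Blanchard and Fermanian (2021) give conservative finite-sample mean tests for bounded data in a known Hilbert space.

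In this paper, we determine when the conditions of QXZ can be removed. For continuous marginals and $p=o(m^2)$, asymptotic normality is equivalent to a single spectral condition, and randomization removes that condition too. Both conclusions fail, for suitable copulas, whenever $p/m^2$ does not tend to zero. We also give a Berry–Esseen bound that contains no moment ratio, and show that its order is attained. The main new tools are a bound on the third-order term for arbitrary copulas (Lemma 1) and two constructions that locate the threshold.

Section 2 states the results on the null distribution and its calibration. Section 3 presents the constructions, and Section 4 concludes. The proofs are in the Supplementary Material that follows.

## 2. The Test Procedure

### 2.1. Two U-statistic estimates of $Q$

Write $\mathbf w_1,\dots,\mathbf w_N$ for the pooled sample, with the $\mathbf x$'s first. For evaluation points $\mathbf z_1,\dots,\mathbf z_N$, define

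$$\widehat Q=\frac1N\sum_{r=1}^N\sum_{k=1}^p\left\{(\widehat F_k^r-\widehat G_k^r)^2-\frac{\widehat F_k^r(1-\widehat F_k^r)}{m_r-1}-\frac{\widehat G_k^r(1-\widehat G_k^r)}{n_r-1}\right\}(Z_{rk}). \tag{2.1}$$

Here $\widehat F_k^r$ and $\widehat G_k^r$ are empirical distribution functions based on $m_r$ and $n_r$ observations. We consider two versions.

- In the *auxiliary version*, the $\mathbf z_r$ are an independent sample from $H$ and no observation is omitted. This is the statistic of QXZ.
- In the *pooled version*, $\mathbf z_r=\mathbf w_r$, and $\mathbf w_r$ is omitted from $\widehat F_k^r$ and $\widehat G_k^r$. This version uses only the coordinatewise ranks of the two samples.

### 2.2. Notation

In the Hilbert space $\bigoplus_kL^2(H_k)$, let $\xi_i$ have components $\xi_{ik}(t)=I(W_{ik}\le t)-\mathrm{pr}(W_{ik}\le t)$. Let $\Sigma_F$ and $\Sigma_G$ be its covariance operators in the two samples. Put

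$$\Psi=\Sigma_F/m+\Sigma_G/n,\qquad \tau^2=\mathrm{tr}(\Psi^2),\qquad b=p/m^2,$$

and denote the eigenvalues of $\Psi$ by $\lambda_1\ge\lambda_2\ge\cdots$. Under $H_0$, we exclude the trivial case $\tau=0$.

For $j=1,2,3$, let $(\xi,\xi')$ be an independent pair of such vectors from $(F,F)$, $(G,G)$ and $(F,G)$, respectively, and let $\mathbf z\sim H$ be independent of the pair. Set $\varphi_{1j}=\langle\xi,\xi'\rangle$, $\omega_{1j}=\sum_k\xi_k(Z_k)\xi'_k(Z_k)$ and $\sigma_{1j}^2=E\varphi_{1j}^2$. Following QXZ, let

$$\nu_1=\sum_{j=1}^3\frac{E\omega_{1j}^2}{\sigma_{1j}^2},\qquad \nu_4=\sum_{j=1}^3\frac{E\varphi_{1j}^4}{\sigma_{1j}^4},$$

taken to be infinite if a denominator vanishes. The leading term of $\widehat Q$ under $H_0$ is $\widehat T_{1,1}=\sum_{i\ne j}a_{ij}\langle\xi_i,\xi_j\rangle$. Here $a_{ij}$ equals $1/\{m(m-1)\}$ or $1/\{n(n-1)\}$ within samples and $-1/(mn)$ between samples. Its variance $\sigma^2$ satisfies $2\tau^2\le\sigma^2\le2\tau^2m/(m-1)$. Finally, define

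$$\delta=\min\left\{\frac b\tau,\ \frac{\nu_1}N+\frac{\nu_4^{1/2}}m\right\},\qquad \Delta=\sup_t|\mathrm{pr}(\widehat Q/\sigma\le t)-\Phi(t)|.$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Suppose that $H_0$ holds with continuous marginals. Each diagonal block of $\Psi$ is then $m^{-1}+n^{-1}$ times the Brownian bridge covariance, whose eigenvalues are $(\pi j)^{-2}$. Hence, for all copulas,

$$\tau\ge(p/90)^{1/2}/m,\qquad \delta\le b/\tau\le(90p)^{1/2}/m. \tag{2.2}$$

If there are ties, breaking them independently at random reduces $H_0$ to the continuous case.

### 2.3. The normal approximation to $\widehat Q$

**Theorem 1.** *Under $H_0$, both versions of $\widehat Q$ satisfy the following bounds.*

*(i) For arbitrary marginals, $\Delta\le C(\lambda_1/\tau+\delta^{1/2})$.*

*(ii) For continuous marginals,*

$$\Delta\le C\,\frac{\lambda_1+b}{\tau}\le C\left(\frac{\lambda_1}\tau+\frac{\sqrt p}m\right). \tag{2.3}$$

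Part (i) contains Theorem 1 of QXZ. Indeed, (C2) and (C4) give $\nu_1/m\to0$ and $\nu_4/m^2\to0$, so $\delta\to0$. Condition (C3) gives $\mathrm{tr}(\Sigma_F^4)/\sigma_{11}^4+\mathrm{tr}(\Sigma_G^4)/\sigma_{12}^4\to0$, so $\lambda_1/\tau\to0$. Part (ii) dispenses with (C1), (C2) and (C4) whenever $p=o(m^2)$.

If the coordinates are continuous and pairwise independent under both $F$ and $G$, then $\lambda_1/\tau=\sqrt{90}/(\pi^2\sqrt p)$. The next theorem shows that both terms of (2.3) are needed, even in this class.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following statements hold for both versions whenever $\min(m,p)\ge C$.*

*(i) If $p\le c_0m^2$, the supremum of $\Delta$ over null pairs $(F,G)$ with continuous, pairwise independent coordinates satisfies*

$$c\left(\frac1{\sqrt p}+\frac{\sqrt p}m\right)\le\sup\Delta\le C\left(\frac1{\sqrt p}+\frac{\sqrt p}m\right).$$

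*(ii) If $p>c_0m^2$, some null pair with continuous marginals has $\lambda_1/\tau\le C/m$ and $\Delta\ge c$.*

Thus, for continuous marginals and $m\to\infty$, the condition $\lambda_1/\tau\to0$ guarantees asymptotic normality if and only if $p=o(m^2)$.

### 2.4. Calibration under arbitrary dependence

To remove the spectral condition, we adapt the differencing and sign changes of Wang and Xu (2022). Divide each sample into disjoint pairs, leaving one observation unpaired if its size is odd. For a pair $a=\{i,i'\}$ from a sample of size $n_a$, let

$$d_{ak}(t)=\frac{I(W_{ik}\le t)-I(W_{i'k}\le t)}{(2n_a\lfloor n_a/2\rfloor)^{1/2}}.$$

With independent symmetric signs $\varepsilon_a$, define

$$T^*=\sum_{a\ne a'}\varepsilon_a\varepsilon_{a'}B_{aa'},\qquad B_{aa'}=\frac1{N-4}\sum_{r\notin a\cup a'}\sum_{k=1}^pd_{ak}(W_{rk})d_{a'k}(W_{rk}).$$

A star on $\mathrm{pr}$ or $E$ denotes conditioning on the data. The randomization p-value is $\widehat P=\mathrm{pr}^*(T^*\ge\widehat Q)$. All p-values below use the pooled version of $\widehat Q$. Let $\Gamma=\sum_j\lambda_j(\zeta_j^2-1)$, where the $\zeta_j$ are independent standard normal variables.

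**Theorem 3.** *Under $H_0$, with arbitrary marginals,*

$$\sup_t|\mathrm{pr}(\widehat Q\le t)-\mathrm{pr}(\Gamma\le t)|\le C\delta^{1/14}$$

*for both versions, and*

$$\sup_{0<\alpha<1}|\mathrm{pr}(\widehat P\le\alpha)-\alpha|\le C\delta^{1/14}.$$

*If $\delta\to0$, then $\widehat Q/\sigma$ is asymptotically standard normal if and only if $\lambda_1/\tau\to0$.*

By (2.2), for continuous marginals these errors vanish uniformly over all pairs of copulas when $p=o(m^2)$. To cover larger dimensions, define

$$\widetilde P=\widehat P+(Kb/\widehat Q)^{1/15}\ \text{ if }\widehat Q>0,\qquad \widetilde P=1\ \text{ otherwise}.$$

**Theorem 4.** *There is an absolute constant $K$ such that, for all $n\ge m\ge4$, all $p$, all $F$ and $G$, and all $\alpha\in(0,1)$, the following hold.*

*(i) Under $H_0$, $\mathrm{pr}(\widetilde P\le\alpha)\le\alpha$.*

*(ii) If $Q>0$, then $\mathrm{pr}(\widetilde P>\alpha)\le C_\alpha\{(\tau+b)/Q\}^{1/3}$, where $C_\alpha$ depends only on $\alpha$.*

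*Moreover, $(\widetilde P-\widehat P)I(\widehat Q>0)\to0$ in probability along null sequences with $b/\tau\to0$.*

The aim of combining finite-sample validity with an asymptotically negligible correction follows Romano and Wolf (2000), who treated a bounded scalar mean.

## 3. Examples

We now describe the two constructions behind the threshold $p\asymp m^2$.

### 3.1. Pairwise independent coordinates

Let $L$ be uniform on $\{0,1\}^h$, and put $p_0=2^h-1$. For each nonzero $a\in\{0,1\}^h$, set

$$X_a=\{(a\cdot L\bmod 2)+V_a\}/2, \tag{3.1}$$

where the $V_a$ are uniform on $(0,1)$ and independent of each other and of $L$. These $p_0$ coordinates are uniform and pairwise independent. The operator $\Psi$ therefore cannot distinguish them from independent coordinates.

However, two observations share the label $L$ with probability $2^{-h}$, and each such coincidence moves $\widehat Q$ by an amount of order $p_0/m^2$. This produces the skewness of order $\sqrt{p_0}/m$ used in Theorem 2. Parity constructions of pairwise independent variables are classical, and Janson (1988) gives failures of the central limit theorem under pairwise independence. Rempała and Wesołowski (2016) find a similar square-root threshold for Pearson's statistic.

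### 3.2. A rarely observed component

For $0<\theta<1$, let $F^\theta$ have independent coordinates with density $1-\theta$ on $(0,1/2)$ and $1+\theta$ on $(1/2,1)$. Let $G^0$ be uniform on $(0,1)^p$. Direct calculation for the pair $(F^\theta,G^0)$ gives

$$p\theta^2/24\le Q\le p\theta^2/8,\qquad \tau\le\sqrt p/(2m). \tag{3.2}$$

Let $U$ be uniform on $(0,1/2)^p$. The mixture $F^\dagger=(F^\theta+\theta U)/(1+\theta)$ has uniform marginals, so $(F^\dagger,G^0)$ satisfies $H_0$. When $m\theta$ is small, the component $U$ is rarely observed. This adapts the device of Bahadur and Savage (1956).

**Theorem 5.** *(i) Every test based on the two samples that has level $\alpha$ over $H_0$ has power at most $\alpha e^{m\theta}$ at $(F^\theta,G^0)$.*

*(ii) If $m\to\infty$ and $p/m^2\not\to0$, there are $\alpha\in(0,1)$ and null pairs with uniform marginals such that $\limsup\mathrm{pr}(\widehat P\le\alpha)>\alpha$.*

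*(iii) If $m\to\infty$ and $p/m^2\to\infty$, there are null pairs with uniform marginals along which $\widehat P\to0$ in probability.*

For continuous marginals, Theorems 3 and 5 show that $p=o(m^2)$ is necessary and sufficient for the randomization test to be asymptotically exact at all levels, uniformly over $H_0$.

When $p\ge m^2$, Theorem 4 and (3.2) show that the corrected test is consistent against $(F^\theta,G^0)$ if $m\theta\to\infty$. By Theorem 5(i), no valid test has nontrivial limiting power if $m\theta\to0$. The term $b$ in Theorem 4(ii) is therefore unavoidable.

## 4. Conclusion

For continuous marginals, the marginal Cramér–von Mises statistic can be calibrated without assumptions on dependence when $p=o(m^2)$. Beyond that range, a valid test must restrict the copulas or lose power, even against alternatives with independent coordinates.

The order of the normal approximation bound is sharp in the sense of Theorem 2. Like the theorem of QXZ, that bound standardizes by the population variance. We do not claim that the exponent $1/14$ in Theorem 3 is optimal. We have not evaluated $K$ or carried out simulations, and a practically useful value of $K$ remains to be found.

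## Supplementary Material

### Appendix A. Preliminary bounds

Let $e_i=1/m$ for $i\le m$ and $e_i=-1/n$ otherwise. Put $v_i=e_i\xi_i$, with covariance operator $\Psi_i$. Then $\sum_i\Psi_i=\Psi$ and $\|v_i\|^2\le b$. For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm. Since $\Sigma_F/m\le\Psi$, $\Sigma_G/n\le\Psi$ and $\tau^2\le\lambda_1\mathrm{tr}\Psi\le\lambda_1bm/2$, we have

$$\sum_i\|\Psi_i\|\le2\tau,\quad \sum_i\|\Psi_i\|_{\rm op}\le2\lambda_1,\quad \sum_i\|\Psi_i\|^2\le\frac{\tau^2}m,\quad \frac1m\le\frac{\lambda_1b}{2\tau^2}. \tag{A.1}$$

In particular, $\delta\ge1/m$. With primes denoting independent copies, define

$$\kappa_1=\sum_iE\langle v_i,\Psi v_i\rangle^2,\qquad \kappa_2=\sum_{i,j}E\langle v_i,v_j'\rangle^4.$$

Then

$$\kappa_1\le\min(\lambda_1b\tau^2,\ \tau^2\kappa_2^{1/2}),\qquad \kappa_2\le\min(b^2\tau^2,\ \nu_4\tau^4/m^2)\le\delta^2\tau^4. \tag{A.2}$$

The first entry of each minimum follows from $\|v_i\|^2\le b$. The second bound on $\kappa_1$ is the Cauchy–Schwarz inequality for $\kappa_1=\langle\Psi\otimes\Psi,\sum_iEv_i^{\otimes4}\rangle$. The second bound on $\kappa_2$ follows term by term from $\tau^2=\sigma_{11}^2/m^2+\sigma_{12}^2/n^2+2\sigma_{13}^2/(mn)$.

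Let $S$ be a sum of some of the $v_j$, any of which may be replaced by independent Gaussian vectors with the same covariances. Additivity of cumulants gives, for fixed $u$,

$$E\langle u,S\rangle^4\le3\langle u,\Psi u\rangle^2+\sum_jE\langle u,v_j\rangle^4. \tag{A.3}$$

The third-order term is controlled by

$$\rho^2=N^{-1}\{E\omega_{11}^2/m^2+E\omega_{12}^2/n^2+2E\omega_{13}^2/(mn)\}.$$

**Lemma 1.** *For all $F$ and $G$, $\rho^2\le Cb\tau$, and hence $\rho^2\le C\delta\tau^2$. Under $H_0$ with continuous marginals, $\rho^2\le Cb\lambda_1$.*

*Proof.* Clearly $\rho^2\le\nu_1\tau^2/N$. Let $c_{kl}(s,t)=\mathrm{cov}\{I(X_k\le s),I(X_l\le t)\}$ be the kernel of $\Sigma_F$. Then

$$E\omega_{11}^2=\sum_{k,l}Ec_{kl}(Z_k,Z_l)^2.$$

The same representation holds for $G$, and the Cauchy–Schwarz inequality gives $E\omega_{13}^2\le(E\omega_{11}^2E\omega_{12}^2)^{1/2}$. It suffices to bound $E\omega_{11}^2$ by $CpN\tau$ in general and by $CpN\lambda_1$ in the continuous null case. The arguments for $\omega_{12}$ are identical.

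The quantile transformation shows that, for any distribution function $J$ and $0<a\le J(s)$,

$$\{s'\le s:J(s)-J(s')\le a\}\ \text{ has $J$-measure at least }a. \tag{A.4}$$

Suppose that $|c_{kl}(s,t)|=M$. Then $F_k(s)\ge M$ and $F_l(t)\ge M$. Also, $c_{kl}$ changes in each argument by at most the increment of the corresponding marginal. Applying (A.4) with $a=M/4$ gives $\iint c_{kl}^2\,dF_k\,dF_l\ge M^4/64$. As measures, $F_k\le(N/m)H_k$, so

$$\sup c_{kl}^2\le8(N/m)\|c_{kl}\|_{L^2(H_k\times H_l)}.$$

Summing over $k$ and $l$ yields $E\omega_{11}^2\le8(N/m)p\sigma_{11}\le8pN\tau$.

In the continuous null case, transform all marginals to be uniform. The operators $\Sigma_F$, $\Sigma_G$ and $\Sigma_H=(m\Sigma_F+n\Sigma_G)/N$ have operator norm at most $\Lambda=N\lambda_1$. Fix $k$ and $s<s'$, let $\ell=s'-s$, and put

$$f_l(t)=c_{kl}(s',t)-c_{kl}(s,t)=\mathrm{pr}(s<X_k\le s',X_l\le t)-\ell t.$$

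The vector $(f_l)_l$ is the covariance of $\xi_1$ with an indicator whose variance is at most $\ell$. Hence $\sum_l\int f_l^2\le\Lambda\ell$.

Each $f_l$ is Lipschitz, vanishes at $0$ and $1$, and satisfies $-\ell\le f_l'\le1$ almost everywhere. Since $\int f_l^2f_l'=0$,

$$\int f_l^2(f_l')^2\le\int f_l^2|f_l'|=2\int f_l^2(f_l')_-\le2\ell\int f_l^2.$$

Now let $Y=\sum_lf_l(Z_l)^2$, so that $EY\le\Lambda\ell$. We may write $Y=-\sum_l\int2f_l(t)f_l'(t)I(Z_l\le t)\,dt$. Therefore

$$\mathrm{var}(Y)\le\Lambda\sum_l\int4f_l^2(f_l')^2\le8\Lambda^2\ell^2.$$

The continuous $\mathbb R^p$-valued process $V_k(s)=\{c_{kl}(s,Z_l)\}_l$ thus satisfies $V_k(0)=0$ and $E|V_k(s')-V_k(s)|^4\le9\Lambda^2(s'-s)^2$. Dyadic chaining gives

$$\left\{E\sup_s|V_k(s)|^4\right\}^{1/4}\le\sum_{j\ge0}(2^j\cdot9\Lambda^24^{-j})^{1/4}\le C\Lambda^{1/2}.$$

Hence $E\omega_{11}^2=\sum_kE|V_k(Z_k)|^2\le Cp\Lambda$. ∎

**Lemma 2.** *For all $F$ and $G$ and both versions, $E\widehat Q=Q$ and*

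$$\mathrm{var}(\widehat Q)\le C(\tau+b)^{1/3}(\tau+b+Q)^{5/3},\qquad E(T^{*2})\le C(\tau+b)^2.$$

*Under $H_0$,*

$$\widehat Q=\widehat T_{1,1}+R,\qquad T^*=\sum_{a\ne a'}\varepsilon_a\varepsilon_{a'}\langle d_a,d_{a'}\rangle+R^*,$$

*where $R$ is a sum of completely degenerate terms of order three and $ER^2+ER^{*2}\le C\rho^2$.*

*Proof.* Let $P_r$ be the law of $\mathbf z_r$, so that $N^{-1}\sum_rP_r=H$ in both versions. Define $a_{ij}^r$ like $a_{ij}$, with sizes $m_r$ and $n_r$. Define $e_i^r$ from $e_i$ in the same way. Set these coefficients to zero when they involve an omitted observation. Then $|a_{ij}^r|\le C|e_ie_j|$ and $|e_i^r|\le C|e_i|$.

With $D_k=F_k-G_k$, centering the indicators in (2.1) gives $\widehat Q=A_2+A_1+A_0$, where

$$A_2=\frac1N\sum_r\sum_{i\ne j}a_{ij}^r\sum_k(\xi_{ik}\xi_{jk})(Z_{rk}),$$

$$A_1=\frac2N\sum_{r,i}e_i^r\sum_k(\xi_{ik}D_k)(Z_{rk}),\qquad A_0=\frac1N\sum_{r,k}D_k^2(Z_{rk}).$$

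Thus $E\widehat Q=EA_0=Q$.

Write $A_2=T+R$, where $T$ is obtained by integrating out $\mathbf z_r$ in each term. The terms of $R$ are completely degenerate, and each set of three inputs occurs at most six times. Hence $ER^2\le C\rho^2$.

The $(i,j)$ term of $T$ integrates $\xi_{ik}\xi_{jk}$ against measures whose densities with respect to $H_k$ are bounded by $C|e_ie_j|$. Its second moment is therefore at most $C\|\Psi_i\|\|\Psi_j\|$, and $ET^2\le C\tau^2$.

Under $H_0$, we have $A_1=A_0=0$, and every $P_r$ has marginals $H_k$. Direct summation gives $N^{-1}\sum_ra_{ij}^r=a_{ij}$ in both versions. Thus $T=\widehat T_{1,1}$.

Split $A_1$ in the same way. Its integrated part has variance at most $C\sum_i\|\Psi_i\|_{\rm op}Q\le C\tau Q$. Its degenerate remainder has variance at most $CN^{-1}\sum_ie_i^2pQ\le CbQ$.

For $A_0$, let $Q_k=\int D_k^2\,dH_k$. The increments of $D_k$ are bounded by $N/m$ times those of $H_k$, so (A.4) gives $\sup|D_k|^3\le8(N/m)Q_k$. By Hölder's inequality,

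$$\mathrm{var}(A_0)\le N^{-1}Q\sum_k\sup D_k^2\le4N^{-1/3}b^{1/3}Q^{5/3}.$$

These bounds and Lemma 1 prove the assertion on $\mathrm{var}(\widehat Q)$.

Finally, the vectors $d_a$ are independent and centered. Their covariance operators sum to $\Psi$, and the Hilbert–Schmidt norms of these operators sum to at most $2\tau$. Split $B_{aa'}$ into its conditional mean given the two pairs and a remainder, and use $E(T^{*2})=2\sum_{a\ne a'}EB_{aa'}^2$. As above, the conditional means contribute at most $C\tau^2$. The evaluation points are independent given the pairs, so the remainders contribute at most $C\rho^2$. Under $H_0$, the conditional mean is $\langle d_a,d_{a'}\rangle$. ∎

Put $T_0=\sum_{i\ne j}\langle v_i,v_j\rangle$. Since $|a_{ij}-e_ie_j|\le C|e_ie_j|/m$, Lemma 2 gives, under $H_0$,

$$E(\widehat Q-T_0)^2\le C(\rho^2+\tau^2/m^2). \tag{A.5}$$

### Appendix B. Proof of Theorem 1

We prove that $\Delta\le C\epsilon$, where

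$$\epsilon=(\lambda_1+\rho)/\tau+(\kappa_1+\kappa_2)^{1/2}/\tau^2+1/m.$$

Both parts then follow from (A.1), (A.2), Lemma 1 and (2.2). We may assume $\epsilon\le1$.

We use Theorem 2.2 of Shao and Zhang (2019). Let $(V,V')$ be exchangeable, let $D=V-V'$, and suppose that $E(D\mid V)=\lambda(V+R')$ with $0<\lambda<1$. Then the Kolmogorov distance between $V$ and the standard normal law is at most

$$E\left|1-\frac{E(D^2\mid V)}{2\lambda}\right|+\frac1\lambda E\bigl|E(D|D|\mid V)\bigr|+E|R'|.$$

Take $V=\widehat Q/\sigma$. Obtain $V'$ by resampling one of the $M$ independent input vectors, chosen uniformly. Here $M=N$ for the pooled version and $M=2N$ for the auxiliary version. By Lemma 2, the conditional mean of $D$ given the inputs is $(2/M)\{V+R/(2\sigma)\}$.

Let $\partial_i$ denote the change caused by resampling input $i$. Jensen's inequality gives

$$\Delta\le E\left|1-\frac1{4\sigma^2}\sum_i(\partial_i\widehat Q)^2\right|+\frac1{2\sigma^2}E\left|\sum_i\partial_i\widehat Q\,|\partial_i\widehat Q|\right|+\frac{C\rho}\tau. \tag{B.1}$$

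Let $\psi(x)$ be either $x^2$ or $x|x|$. In both cases,

$$|\psi(x+y)-\psi(x)|\le|y|(2|x|+|y|). \tag{B.2}$$

A completely degenerate sum $Y$ of order $q$ satisfies $\sum_iE(\partial_iY)^2=2qEY^2$. By (A.5), (B.2) and the Cauchy–Schwarz inequality, replacing $\widehat Q$ by $T_0$ in (B.1) costs at most $C\epsilon$.

Now $\partial_iT_0=2\langle v_i-v_i',S_i\rangle$, where $S_i=\sum_{j\ne i}v_j$. Let $E_i$ integrate out $(v_i,v_i')$, and put $\psi_i=\psi(\partial_iT_0)-E_i\psi(\partial_iT_0)$. Define $\psi_{ij}$ in the same way, with $v_j$ deleted from $S_i$.

The variable $\psi_{ij}$ does not involve $(v_j,v_j')$, whereas $E_j\psi_j=E_j\psi_{ji}=0$. Hence $E\psi_i\psi_j=E(\psi_i-\psi_{ij})(\psi_j-\psi_{ji})$ for $i\ne j$. It follows that

$$E\left(\sum_i\psi_i\right)^2\le\sum_iE\psi_i^2+\sum_{i\ne j}E(\psi_i-\psi_{ij})^2\le C(\kappa_1+\kappa_2).$$

To see the last inequality, condition on $u=v_i-v_i'$. The first sum is bounded using (A.3). For the second, apply (B.2) with the conditionally independent variables $y=2\langle u,v_j\rangle$ and $x=2\langle u,S_i-v_j\rangle$. Summing over $j$ gives at most $C\{\langle u,\Psi u\rangle^2+\sum_jE(\langle u,v_j\rangle^4\mid u)\}$.

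It remains to examine $\sum_iE_i\psi(\partial_iT_0)$. For $\psi(x)=x|x|$, it vanishes by symmetry. For $\psi(x)=x^2$, it is eight times

$$\sum_i\langle S_i,\Psi_iS_i\rangle=\sum_j\langle v_j,(\Psi-\Psi_j)v_j\rangle+\sum_{j\ne l}\langle v_j,(\Psi-\Psi_j-\Psi_l)v_l\rangle.$$

By (A.1), this sum has mean $\tau^2\{1+O(1/m)\}$. Its variance is at most

$$\kappa_1+2\lambda_1^2\left(\sum_j\|\Psi_j\|\right)^2\le\kappa_1+8\lambda_1^2\tau^2.$$

Since $\sigma^2=2\tau^2\{1+O(1/m)\}$, (B.1) is at most $C\epsilon$. ∎

### Appendix C. Proof of Theorem 2

The upper bound is Theorem 1(ii). For the lower bounds, fix a nonzero smooth function $w\ge0$ with compact support in $(0,1)$. The function $x\mapsto\int\sin(tx)w(t)\,dt$ is odd and has bounded variation. Therefore

$$\Delta\ge c\left|\int\mathrm{Im}\,E\exp(\mathrm it\widehat Q/\sigma)\,w(t)\,dt\right|. \tag{C.1}$$

**Independent coordinates.** Let $F=G$ be uniform on $(0,1)^p$. Then $\widehat Q/\sigma$ is $p^{-1/2}$ times a sum of $p$ independent copies of the standardized univariate statistic $Y$.

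By (2.1), $|Y|\le C(1+m\sup|\widehat F_1-\widehat G_1|^2)$, where the empirical distribution functions use the full samples. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)) gives $EY^4\le C$.

Theorem 3 with $p=1$, which is proved independently below, identifies the limit of $Y$ as $m\to\infty$, uniformly in $n\ge m$. That limit has a positive third moment, so $EY^3\ge c$ for large $m$. Taylor expansion gives, for $0\le t\le1$ and large $p$,

$$\mathrm{Im}\,E\exp(\mathrm it\widehat Q/\sigma)=-e^{-t^2EY^2/2}\,\frac{t^3EY^3}{6\sqrt p}+O(1/p).$$

Thus $\Delta\ge cp^{-1/2}$.

**A lower bound in terms of skewness.** Let $\gamma=4\sigma^{-3}\sum_{j\ne l}E\langle v_j,v_l\rangle^3$. We claim that, under $H_0$ with continuous marginals, if $\gamma\ge0$ and $b\le\sigma$, then

$$\Delta\ge c\gamma-C\{\lambda_1/\tau+(\lambda_1b)^{1/2}/\tau+b^2/\tau^2\}. \tag{C.2}$$

We use the differential equation method of Tikhomirov (1980). Rescale so that $\sigma=1$, and let $\chi(t)=E\exp(\mathrm itT_0)$ for $0\le t\le1$.

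For $j\ne l$, write $T_0=U+2L_j+2L_l+2\varphi$. Here $\varphi=\langle v_j,v_l\rangle$, $L_j=\langle v_j,S\rangle$, $L_l=\langle v_l,S\rangle$, and $U$ and $S$ involve only the other vectors. With $\mathcal E=\exp\{\mathrm it(U+2L_j+2L_l)\}$,

$$E(\varphi e^{\mathrm itT_0})=E(\varphi\mathcal E)+2\mathrm itE(\varphi^2\mathcal E)-2t^2E(\varphi^3\mathcal E)+O(b^2E\varphi^2).$$

Given the other vectors, $E(\varphi\mathcal E)$ factors into $e^{\mathrm itU}$ and the bilinear product of $E\{v_j(e^{2\mathrm itL_j}-1)\}$ with its counterpart for $l$. Hence

$$|E(\varphi\mathcal E)|\le4\{\|\Psi_j\|_{\rm op}\|\Psi_l\|_{\rm op}\,EL_j^2\,EL_l^2\}^{1/2}.$$

By (A.1) and $\sum_j\mathrm{tr}(\Psi_j\Psi)=\tau^2$, the sum of these terms is $O(\lambda_1)$.

Given $v_j$, the variables $\varphi$ and $L_j$ are independent, and each has second moment at most $\lambda_1b$. The same holds with $l$ in place of $j$. Comparing both $\mathcal E$ and $e^{\mathrm itT_0}$ with $e^{\mathrm itU}$ gives

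$$|E(\varphi^q\mathcal E)-\chi(t)E\varphi^q|\le C(\lambda_1b)^{1/2}E\varphi^2,\qquad q=2,3.$$

Summing over $j\ne l$, we obtain

$$\chi'(t)=-\{t\,\mathrm{var}(T_0)+\mathrm i\gamma t^2/2\}\chi(t)+O\{\lambda_1+(\lambda_1b)^{1/2}+b^2\}.$$

Thus $\chi(t)=\exp\{-t^2\mathrm{var}(T_0)/2-\mathrm i\gamma t^3/6\}$, up to an error of the same order. By (A.1), (A.5) and Lemma 1, replacing $T_0$ by $\widehat Q$ adds $O\{(\lambda_1b)^{1/2}\}$. Since $\mathrm{var}(T_0)\le1$ and $\gamma\le2$, (C.1) proves (C.2).

**The parity construction.** Let $p_0$ be the largest number of the form $2^h-1$ not exceeding $\min(p,c_0m^2)$. Let $q\ge1$ be the smallest integer with $p-qp_0\le p_0$.

Under $F$, take $q$ identical copies of the block (3.1). Under $G$, take $q$ identical copies of a block of $p_0$ independent uniform variables. Fill the remaining coordinates with independent uniform variables in both cases. If $p\le c_0m^2$, then $q=1$ and the coordinates are pairwise independent. In all cases,

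$$\lambda_1\asymp q/m,\qquad \sigma\asymp\tau\asymp q\sqrt{p_0}/m,\qquad b\asymp qp_0/m^2.$$

Let $\Theta_F$ and $\Theta_G$ be the tensors $E\xi^{\otimes3}$ in the two samples. Then

$$\sum_{j\ne l}E\langle v_j,v_l\rangle^3=\frac{m-1}{m^5}\|\Theta_F\|^2+\frac{n-1}{n^5}\|\Theta_G\|^2-\frac{2\langle\Theta_F,\Theta_G\rangle}{m^2n^2}.$$

Only triples of copies of a single variable contribute to $\Theta_G$, so $\|\Theta_G\|^2\le2q^3p_0$.

In (3.1), the conditional mean of coordinate $a$ of $\xi$ given $L$ is $(-1)^{a\cdot L}\mu$. Here $\mu(t)=\min(t,1-t)$ and $\|\mu\|^2=1/12$. Each of the $p_0(p_0-1)$ ordered triples of distinct indices summing to zero modulo two contributes a block $\mu^{\otimes3}$. Thus $\|\Theta_F\|^2\ge q^3p_0(p_0-1)/12^3$.

It follows that $\gamma\ge c\sqrt{p_0}/m$ for large $p_0$. For small $c_0$ we have $b\le\sigma$, and (C.2) gives

$$\Delta\ge c\sqrt{p_0}/m-C(p_0^{-1/2}+m^{-1/2}+p_0/m^2).$$

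Choose $c_0$ small and an absolute constant $A\ge1$ large. Then $\Delta\ge c\sqrt{p_0}/m$ whenever $p_0\ge Am$. This proves (ii), and it proves (i) when $p_0\ge Am$. In the remaining case of (i), we have $p\le2p_0<2Am$. Then $\sqrt p/m\le2Ap^{-1/2}$, and the independent example suffices. ∎

### Appendix D. Proof of Theorem 3

Rescale so that $\tau=1$, and assume $\delta\le1$. The characteristic function of $\Gamma$ has modulus $\prod_j(1+4\lambda_j^2u^2)^{-1/4}\le(1+4u^2)^{-1/4}$. Esseen's concentration inequality (Petrov (1995), Chapter 1) gives

$$\sup_t\mathrm{pr}(t\le\Gamma\le t+h)\le Ch\int_0^{1/h}(1+4u^2)^{-1/4}\,du\le Ch^{1/2}. \tag{D.1}$$

Let $h=\delta^{1/7}$. Let $f$ be a smooth upper or lower approximation to the indicator of a half-line, with transition width $h$ and $\sup|f^{(j)}|\le Ch^{-j}$ for $j\le3$.

We apply Lindeberg's replacement method, as do Wang and Xu (2022) and Huang et al. (2023). Replace the $v_i$ in $T_0$, one at a time, by independent Gaussian vectors $g_i$ with the same covariances. At step $i$, the statistic is affine in the vector being replaced, with coefficient $2S_i$, where $S_i$ is the current sum of the other vectors. The first two conditional moments match.

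We have $\sum_iE\langle v_i,S_i\rangle^2\le1$. By (A.2) and (A.3), $\sum_iE\langle v_i,S_i\rangle^4\le C\delta$. The same bounds hold for $g_i$, because

$$E\langle g_i,S_i\rangle^4=3E\langle S_i,\Psi_iS_i\rangle^2\le3E\langle v_i,S_i\rangle^4.$$

The total Taylor remainder is therefore at most $C\delta^{1/2}h^{-3}$.

Next, $\sum_{i\ne j}\langle g_i,g_j\rangle$ differs from $\|\sum_ig_i\|^2-\mathrm{tr}\Psi$, which has the law of $\Gamma$, by a centered variable of variance $2\sum_i\|\Psi_i\|^2\le2\delta$. Together with (A.5) and Lemma 1, this yields

$$|Ef(\widehat Q)-Ef(\Gamma)|\le C\delta^{1/2}h^{-3}=C\delta^{1/14}.$$

The first assertion follows from (D.1).

Let $T_0^*=T^*-R^*$. The vectors $\varepsilon_ad_a$ have total covariance $\Psi$, and the squared norms of their covariance operators sum to at most $C/m$. By Minkowski's inequality, their version of $\kappa_2$ is at most $C\kappa_2$. The preceding argument thus gives $|Ef(T_0^*)-Ef(\Gamma)|\le C\delta^{1/14}$.

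Put $L_a=\langle d_a,\sum_{a'\ne a}\varepsilon_{a'}d_{a'}\rangle$. Deleting pair $a$ changes $E^*f(T_0^*)$ by at most $Ch^{-2}E^*L_a^2$, because the linear Taylor term averages to zero over $\varepsilon_a$. The Efron–Stein inequality gives

$$\mathrm{var}\{E^*f(T_0^*)\}\le Ch^{-4}\sum_aEL_a^4\le Ch^{-4}\delta.$$

Also, $E|f(T^*)-f(T_0^*)|\le C\delta^{1/2}/h$. Write $S^*(t)=\mathrm{pr}^*(T^*\ge t)$ and $S(t)=\mathrm{pr}(\Gamma\ge t)$. By Markov's inequality and (D.1), there is $\epsilon=C\delta^{1/14}$ such that, for every $t$,

$$|\mathrm{pr}(\widehat Q\ge t)-S(t)|\le\epsilon,\qquad \mathrm{pr}\{|S^*(t)-S(t)|>\epsilon\}\le\epsilon. \tag{D.2}$$

Choose $t_1$ with $S(t_1)=\alpha+2\epsilon$. Outside an event of probability $\epsilon$, the inequality $\widehat P\le\alpha$ implies $\widehat Q>t_1$. Hence $\mathrm{pr}(\widehat P\le\alpha)\le\alpha+4\epsilon$. Choosing $t_2$ with $S(t_2)=\alpha-\epsilon$ similarly gives $\mathrm{pr}(\widehat P\le\alpha)\ge\alpha-3\epsilon$. If either point does not exist, the corresponding bound is trivial.

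For the last assertion, sufficiency is Theorem 1(i). For necessity, $\Gamma/(\sqrt2\tau)$ has uniformly bounded moments of every order, and its fourth cumulant is $12\sum_j\lambda_j^4/\tau^4$. A normal limit forces this cumulant, and hence $\lambda_1/\tau$, to vanish. ∎

### Appendix E. Proofs of Theorems 4 and 5

**Proof of Theorem 4.** For (i), let $\eta=b/\tau$ and $g(t)=(Kb/t)^{1/15}$. Define

$$t_0=\inf\{t>0:\mathrm{pr}(\widehat Q>t)+g(t)/2\le\alpha\},\qquad g_0=g(t_0).$$

Then $0<g_0\le2$ and $\mathrm{pr}(\widehat Q>t_0)\le\alpha-g_0/2\le\mathrm{pr}(\widehat Q\ge t_0)$.

Both $S^*$ and $g$ are nonincreasing. So if $\widetilde P\le\alpha$ and $\widehat Q\le t_0$, the event

$$\mathcal A=\{S^*(t_0)\le\mathrm{pr}(\widehat Q\ge t_0)-g_0/2\}$$

occurs. It suffices to show that $\mathrm{pr}(\mathcal A)\le g_0/2$.

If $\mathrm{pr}(\widehat Q\ge t_0)<g_0/2$, then $\mathcal A$ is empty. Otherwise, Lemma 2 and Chebyshev's inequality give

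$$g_0/2\le C(b^2+\tau^2)/t_0^2=CK^{-2}g_0^{30}(1+\eta^{-2}).$$

For a large absolute $K$, we have $CK^{-2}g_0^{30}\le g_0/4$. Consequently $\eta^2\le4CK^{-2}g_0^{29}$, and so $\delta^{1/14}\le\eta^{1/14}\le CK^{-1/14}g_0$. After increasing $K$, the quantity $\epsilon$ in (D.2) is smaller than $g_0/4$. Then (D.2) gives $\mathrm{pr}(\mathcal A)\le g_0/4$, which proves (i).

For (ii), we may assume that $Q/(\tau+b)$ is at least one and so large that $(2Kb/Q)^{1/15}\le\alpha/2$. On the event $\{\widehat Q\ge Q/2\}$,

$$\widetilde P\le4E^*(T^{*2})/Q^2+\alpha/2.$$

Lemma 2 therefore yields

$$\mathrm{pr}(\widetilde P>\alpha)\le C\left(\frac{\tau+b}Q\right)^{1/3}+\frac C\alpha\left(\frac{\tau+b}Q\right)^2,$$

which proves (ii).

For the final assertion, Theorem 3 and (D.1) show that $\mathrm{pr}(0<\widehat Q\le Mb)\to0$ for every fixed $M$. ∎

**Proof of Theorem 5.** Write $\mathrm{pr}_\theta$ and $\mathrm{pr}_\dagger$ for probabilities under $(F^\theta,G^0)$ and $(F^\dagger,G^0)$. Since $F^\dagger\ge F^\theta/(1+\theta)$, every event satisfies

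$$\mathrm{pr}_\dagger(\cdot)\ge e^{-m\theta}\mathrm{pr}_\theta(\cdot). \tag{E.1}$$

This proves (i).

Take $\theta=x/m$ with $x^2\le m$. Under $\mathrm{pr}_\theta$, the coordinatewise summands of $\widehat Q$ are independent. Given the signs, those of $T^*$ are independent and centered. Applying Lemma 2 to each coordinate and using (3.2), we obtain

$$\mathrm{var}(\widehat Q)+E(T^{*2})\le Cb,\qquad Q\ge x^2b/24. \tag{E.2}$$

For (iii), $b\to\infty$. With $x=b^{-1/8}$, we have $x\to0$ and $Q/\sqrt b\to\infty$. Chebyshev's inequality gives $\widehat P\to0$ in $\mathrm{pr}_\theta$-probability, and (E.1) transfers this to $\mathrm{pr}_\dagger$.

For (ii), pass to a subsequence along which $b\ge b_0>0$, and fix a large $x$. By (E.2), with $\mathrm{pr}_\theta$-probability at least $1/2$, we have $\widehat Q\ge x^2b/48$ and $E^*(T^{*2})\le Cb$.

Hypercontractivity for quadratic polynomials in independent signs (O'Donnell (2014), Chapter 9) gives

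$$\mathrm{pr}^*\left[T^*\ge u\{E^*(T^{*2})\}^{1/2}\right]\le Ce^{-cu}$$

whenever $E^*(T^{*2})>0$. If $E^*(T^{*2})=0$ on the event above, then $\widehat P=0$. On that event, therefore, $\widehat P\le\alpha:=C\exp(-cx^2\sqrt{b_0})$. By (E.1), $\mathrm{pr}_\dagger(\widehat P\le\alpha)\ge e^{-x}/2$, which exceeds $2\alpha$ if $x$ is large enough. ∎
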